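\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title[An elementary proof for products of truncated unitary matrices]{An elementary
proof of the limiting spectral law for products of truncated Haar unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Adhikari and Bose found the almost sure limiting spectral distribution of a product
of a fixed number of independent rectangular truncations of $n\times n$ Haar unitary
matrices, when all dimensions are proportional to $n$ and the product is a square
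matrix of the smallest of these dimensions. We give a short, self-contained proof of
their theorem, based on the Cauchy--Binet formula, Gram--Schmidt orthogonalization and
Jensen's formula. It needs no free probability, no joint eigenvalue density and no
bound on singular values.
\end{abstract}

\maketitle

\section{Introduction and main results}

A \emph{Haar unitary matrix} of order $n$ is a random element of the unitary group
$\mathcal U_n$ whose law is the Haar probability measure. For an $m\times m$ matrix $X$
with eigenvalues $\lambda_1,\ldots,\lambda_m$, counted with multiplicity, write
\[
\mu_X=\frac1m\sum_{l=1}^m\delta_{\lambda_l}
\]
for its \emph{empirical spectral distribution} (ESD). A non-random probability measure
is the almost sure \emph{limiting spectral distribution} (LSD) of a sequence of random
matrices if their ESDs converge weakly to it with probability one.

The eigenvalue density of a square block of a Haar unitary matrix is due to
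\.Zyczkowski and Sommers \cite{ZS}. Petz and R\'effy \cite{PR} found the LSD when the
block has size proportional to $n$. For products of rectangular blocks, Adhikari and
Bose \cite{AB} obtained the following theorem. The purpose of this note is to prove it
by elementary means.

\begin{theorem}\label{thm:main}
Fix $k\ge1$. Let $n_1,\ldots,n_{k+1}\le n$ be positive integers, depending on $n$, with
$n_1=n_{k+1}=\min_i n_i$ and $n/n_i\to\alpha_i\in(1,\infty)$ as $n\to\infty$. For
$1\le i\le k$, let $A_i$ be the upper left $n_i\times n_{i+1}$ block of $U_n^{(i)}$,
where $U_n^{(1)},\ldots,U_n^{(k)}$ are independent Haar unitary matrices of order $n$.
Put
\[
S(x)=\prod_{i=1}^k\frac{\alpha_i(\alpha_1+x)}{\alpha_1+\alpha_i x},\qquad -1<x\le0,
\]
and let $S^{\langle-1\rangle}$ be the inverse function. Then $A_1\cdots A_k$ has an
almost sure LSD, namely the rotationally invariant probability measure $\mu_k$ with
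\[
\mu_k(\{z:|z|\le t\})=1+S^{\langle-1\rangle}(t^{-2}),\qquad
0<t\le(\alpha_1\cdots\alpha_k)^{-1/2}.
\]
When all the $\alpha_i$ equal $\alpha$, this measure is, in polar coordinates,
\[
d\mu_k=\frac{\alpha-1}{k\pi}\,\frac{r^{2/k-1}}{(1-r^{2/k})^2}\,dr\,d\theta,
\qquad 0<r\le\alpha^{-k/2},\quad 0\le\theta<2\pi.
\]
\end{theorem}

No assumption is made on how the matrices for different $n$ are coupled. The proof also
gives the corollary stated in \cite{AB}, including the endpoint $\alpha=1$.

\begin{corollary}\label{cor:square}
Fix $k\ge1$, and let $A_1,\ldots,A_k$ be the upper left $m\times m$ blocks of
independent Haar unitary matrices of order $n$, where $n/m\to\alpha\in[1,\infty)$. Then
the almost sure LSD of $A_1\cdots A_k$ is rotationally invariant, and under it $|z|^2$
has the law of
\[
\Big(\frac{U}{\alpha-1+U}\Big)^k,\qquad U\text{ uniform on }(0,1).
\]
For $\alpha=1$ it is the uniform measure on the unit circle.
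\end{corollary}

Two routes to results of this kind are known. The one in \cite{AB} computes a Brown
measure through the Haagerup--Larsen formula \cite{HL}. It then identifies this measure
with the LSD by appealing to the single ring theorem \cite{GKZ}, which rests on
estimates for the small singular values of shifted matrices (see also \cite{RV}). The
other route starts from the joint density of the eigenvalues, obtained from the Jacobian
of a generalized Schur decomposition \cite{ARRS,ABKN,IK}. For square factors, Jiang and
Qi \cite{JQ} deduce almost sure convergence from that density, using the description of
the moduli by independent variables and a fourth moment bound for determinantal
processes.

We work instead with the characteristic polynomial of $X=A_1\cdots A_k$. Its mean square
is explicit, and this bounds $\log|\det(z-X)|$ from above. For a matching lower bound,
we put $X$ in Hessenberg form and erase one row. The resulting matrix is block
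triangular, so Jensen's formula applies to it, with the determinant of one diagonal
block as input. Erasing the row can raise the circular mean of the log-determinant by
only $O(1)$ in $L^2$, because the row carries an independent uniform phase. This last
observation takes the place of singular value estimates.

Several ingredients have precedents. Fyodorov and Khoruzhenko \cite{FK} computed the
mean square of the characteristic polynomial for invariant ensembles, and noticed that
it reproduces the Haagerup--Larsen law. Han and Song \cite{HS} recently proved circular
and elliptic laws for matrices with a variance profile by comparing the log-determinant
with the logarithm of this mean square; their lower bound comes from a fourth moment
estimate and concentration. Our Lemma~\ref{lem:lower} is a relative of the inequality of
Dedieu and Shub \cite{DS}, which bounds products of eigenvalue moduli from below, in
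logarithmic mean, by volumes of random subspaces. Paik \cite{Paik} connects that
inequality with the single ring theorem. Lemma~\ref{lem:volume} is a classical type of
computation \cite{Newman,Rouault}, and Lemma~\ref{lem:adapted} is the principle behind
the tridiagonal and Hessenberg models of random matrices \cite{Trotter,KK}. Controlling
an $L^1$ norm by an upper bound and a circular mean is familiar from the study of random
zeros \cite{ST}. None of these works is invoked in the proofs.

\section{Preliminaries}

We write $\|\xi\|_2=(\E|\xi|^2)^{1/2}$ and $x^{\pm}=\max(\pm x,0)$. The letter $C$ stands
for an absolute constant that may change from line to line, and $n\ge2$.

For a matrix $B$, let $\vol_j(B)=\det(B'^*B')^{1/2}$, where $B'$ consists of the first
$j$ columns of $B$, and let $\vol_0(B)=1$. This volume is the product, over these $j$
columns, of the distance from each column to the span of the earlier ones. If $B'=QR$,
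where $Q$ has $j$ orthonormal columns and $R$ is square, then
\begin{equation}\label{eq:mult}
\vol_j(AB)=\vol_j(AQ)\,\vol_j(B)
\end{equation}
for any $A$ of compatible size, since both sides equal $\vol_j(AQ)|\det R|$.

A random matrix $B$ is \emph{left invariant} if $WB\eqd B$ for every fixed unitary $W$,
and \emph{right invariant} if $BW\eqd B$ for every fixed unitary $W$. Each $A_i$ has both
properties, as one sees by multiplying $U_n^{(i)}$ by $W\oplus I$. By independence,
$A_1\cdots A_k$ has both as well. We use three textbook facts.

\begin{fact}\label{ft:qr}
Let $B$ be a left invariant $p\times q$ matrix, almost surely of rank $q$, and let $B=QR$
be its Gram--Schmidt factorization. Then $Q$ is independent of $R$ and has the law of the
first $q$ columns of a Haar unitary matrix. (Indeed, for an independent Haar unitary $W$,
the factorization of $WB\eqd B$ is $(WQ)R$.)
\end{fact}

\begin{fact}\label{ft:gamma}
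The squared length $\gamma_b$ of a standard complex Gaussian vector in $\C^b$ has the
Gamma law of shape $b$. Thus $\E\gamma_b=b$ and, with $\psi=\Gamma'/\Gamma$,
\[
|\E\log(\gamma_b/b)|=|\psi(b)-\log b|\le 1/b,\qquad \Var(\log\gamma_b)=\psi'(b)\le 2/b.
\]
\end{fact}

\begin{fact}\label{ft:potential}
Let $M_rg=\frac1{2\pi}\int_0^{2\pi}g(re^{\ii\theta})\,d\theta$ denote the mean of $g$ on
the circle of radius $r>0$. For $\lambda\in\C$ and $f\in C_c^\infty(\C)$, the formulas of
Jensen and Green read
\[
M_r\log|\cdot-\lambda|=\log\max(r,|\lambda|),\qquad
f(\lambda)=\frac1{2\pi}\int_\C\Delta f(z)\log|z-\lambda|\,d^2z.
\]
\end{fact}

In particular, if $p$ is a monic polynomial of degree $m$ and
$\lambda_1,\ldots,\lambda_j$ are any $j$ of its zeros, then
\begin{equation}\label{eq:jensen}
M_r\log|p|\ge(m-j)\log r+\log|\lambda_1\cdots\lambda_j|.
\end{equation}

\section{Proofs}

Let $m=n_1$ and $X=A_1\cdots A_k$. Define $\rho_1\ge\cdots\ge\rho_m>0$ and
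$\sigma_0,\ldots,\sigma_m$ by
\[
\rho_l^2=\prod_{i=1}^k\frac{n_i-l+1}{n-l+1},\qquad \sigma_0=1,\qquad
\sigma_j=\rho_1\cdots\rho_j.
\]
We compare $\mu_X$ with $\nu_n$, the average of the uniform probability measures on the
$m$ circles $|z|=\rho_l$. By Jensen's formula,
$m\int\log|z-\lambda|\,d\nu_n(\lambda)=\Phi(|z|)$, where
\begin{equation}\label{eq:Phi}
\Phi(r)=\sum_{l=1}^m\log\max(r,\rho_l)=\max_{0\le j\le m}\log(r^{m-j}\sigma_j).
\end{equation}
The second equality holds because the $\rho_l$ are non-increasing. So we must show that
\[
Y(z)=\log|\det(z-X)|-\Phi(|z|)
\]
is small compared with $m$. Lemma~\ref{lem:upper} bounds $Y$ from above, and
Lemma~\ref{lem:lower} bounds its circular means from below. Both start from the volumes
spanned by the columns of $X$. The lemmas use no assumption on the dimensions other than
$m\le n_i\le n$.

\begin{lemma}\label{lem:volume}
For $0\le j\le m$,
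\[
\E\vol_j(X)^2=\sigma_j^2\qquad\text{and}\qquad
\big\|\log(\vol_j(X)/\sigma_j)\big\|_2\le Ck\log n.
\]
In particular, $X$ is almost surely invertible.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:volume}]
Let $j\ge1$ and write $(a)_j=a(a-1)\cdots(a-j+1)$. Let $G$ be an $n\times j$ standard
complex Gaussian matrix, and for $j\le a\le n$ let $G_a$ consist of its first $a$ rows.
The squared distances that make up $\vol_j(G_a)^2$ are independent, with the laws of
$\gamma_a,\gamma_{a-1},\ldots,\gamma_{a-j+1}$. Hence Fact~\ref{ft:gamma} gives
\[
\E\vol_j(G_a)^2=(a)_j,\qquad \big\|\log\big(\vol_j(G_a)^2/(a)_j\big)\big\|_2\le C\log n.
\]
Write $G=QR$, and let $Q_a$ consist of the first $a$ rows of $Q$. Then
$\vol_j(G_a)=\vol_j(Q_a)\vol_j(G)$. By Fact~\ref{ft:qr} the two factors are independent,
and $\vol_j(Q_{n_i})\eqd\vol_j(A_i)$. Therefore
\[
\E\vol_j(A_i)^2=\frac{(n_i)_j}{(n)_j},\qquad
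\Big\|\log\Big(\vol_j(A_i)^2\,\frac{(n)_j}{(n_i)_j}\Big)\Big\|_2\le C\log n,
\]
the second bound by the triangle inequality.

Now apply \eqref{eq:mult} with $A=A_1$ and $B=A_2\cdots A_k$. Given $B$, the first factor
on the right has the law of $\vol_j(A_1)$, by right invariance. Repeating this, we get
$\vol_j(X)\eqd\prod_i\vol_j(A_i)$, with independent factors. Since
$\sigma_j^2=\prod_i(n_i)_j/(n)_j$, both claims follow.
\end{proof}

\begin{lemma}\label{lem:upper}
For every $z\ne0$, we have $\|Y(z)^+\|_2\le C\log n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Expand in principal minors:
\[
\det(z-X)=\sum_{I\subset\{1,\ldots,m\}}(-1)^{|I|}z^{m-|I|}\det X_{I,I}.
\]
Changing the sign of one column preserves the law of $X$, so distinct terms are
orthogonal in $L^2$. Permuting rows or columns also preserves the law, so all $j\times j$
minors have the same mean square. By the Cauchy--Binet formula, $\vol_j(X)^2$ is the sum
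of the squared moduli of $\binom mj$ such minors, and there are also $\binom mj$
principal ones. Lemma~\ref{lem:volume} and \eqref{eq:Phi} now give
\[
\E|\det(z-X)|^2=\sum_{j=0}^m|z|^{2(m-j)}\sigma_j^2\le(m+1)e^{2\Phi(|z|)}.
\]
That is, $\|e^{Y(z)-c}\|_2\le1$ with $c=\frac12\log(m+1)$. As $y^+\le c+e^{y-c}$ for all
$y$, we obtain $\|Y(z)^+\|_2\le c+1$.
\end{proof}

For the lower bound we need to know that right invariance extends to unitary matrices
that are built up column by column from the random matrix itself.

\begin{lemma}\label{lem:adapted}
Let $B$ be a right invariant $p\times q$ random matrix. Let $V=V(B)\in\mathcal U_q$, and
suppose that for each $l$ the $l$th column of $V$ is a Borel function of the first $l-1$
columns of $B$. Then $BV^*\eqd B$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:adapted}]
We use induction on $q$. The first column of $V$ is constant, which settles the case
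$q=1$. For $q>1$, choose a fixed unitary $W$ with that first column, so that
$V=W(1\oplus V')$ with $V'\in\mathcal U_{q-1}$. Write $B=(b_1,B')$, where $b_1$ is the
first column. Conditionally on $b_1$, the matrix $B'$ is right invariant and the $l$th
column of $V'$ is a function of the first $l-1$ columns of $B'$. The induction hypothesis
gives $(b_1,B'V'^*)\eqd B$. Hence $BV^*=(b_1,B'V'^*)W^*\eqd BW^*\eqd B$.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $r>0$, we have $\|(M_rY)^-\|_2\le Ck\log n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Fix an index $j$ that attains the maximum in \eqref{eq:Phi}. If $j=0$ or $j=m$, then
\eqref{eq:jensen} gives $M_rY\ge\log(\vol_j(X)/\sigma_j)$, and Lemma~\ref{lem:volume}
finishes the proof. So assume $0<j<m$.

\smallskip
\emph{Hessenberg form.} Let $x_1,\ldots,x_m$ be the columns of $X$, and let $e_1$ be the
first standard basis vector. Let $V=(v_1,\ldots,v_m)$ be the unitary matrix obtained by
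applying Gram--Schmidt to
\[
e_1,\ x_1,\ \ldots,\ x_{m-1}.
\]
(Should a vector lie in the span already constructed, use in its place the first standard
basis vector outside that span.) Then $v_l$ is a function of $x_1,\ldots,x_{l-1}$. Also
$x_l\in\operatorname{span}(v_1,\ldots,v_{l+1})$ for $l<m$, so $H=V^*X$ vanishes below its
first subdiagonal.

Let $D_t$ be the identity matrix with its $(j+1)$th diagonal entry replaced by $t$, and
put
\[
p_t(z)=\det(z-D_tH).
\]
For $|t|=1$, Lemma~\ref{lem:adapted} applied to $VD_t^*$ gives $XD_tV^*\eqd X$. The matrix
$XD_tV^*$ has the same characteristic polynomial as $D_tV^*X=D_tH$. So if $\tau$ is
uniform on the unit circle and independent of $X$, the random polynomial $p_\tau$ has the
law of $\det(z-X)$. Consequently
\begin{equation}\label{eq:law}
M_rY\eqd M_r\log|p_\tau|-(m-j)\log r-\log\sigma_j.
\end{equation}

\emph{Erasing a row.} Only one row of $z-D_tH$ involves $t$, so $p_t(z)$ is affine in $t$.
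Off the finitely many zeros of $p_0$ we may thus write $p_\tau(z)/p_0(z)=1+\tau c(z)$,
with $c(z)$ determined by $X$. Put $\eta(z)=(\log|1+\tau c(z)|)^-$. For $s\ge0$ we have
$|1+se^{\ii\phi}|=|e^{-\ii\phi}+s|\ge|\sin\phi|$, and therefore
\[
\E\big(\eta(z)^2\mid X\big)\le\frac1{2\pi}\int_0^{2\pi}(\log|\sin\phi|)^2\,d\phi<\infty.
\]
By the Cauchy--Schwarz inequality and Fubini's theorem, $\|M_r\eta\|_2\le C$.

Let $H_j$ be the upper left $j\times j$ block of $H$. The only possibly non-zero entry of
$H$ below this block lies in row $j+1$, and $D_0$ erases that row. So $D_0H$ is block
upper triangular, and $j$ of the zeros of $p_0$ have product $\det H_j$. By
\eqref{eq:jensen},
\begin{equation}\label{eq:erase}
M_r\log|p_\tau|\ge M_r\log|p_0|-M_r\eta\ge(m-j)\log r+\log|\det H_j|-M_r\eta.
\end{equation}

\emph{The size of the block.} The columns of $H_j$ are the coordinates of the projections
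of $x_1,\ldots,x_j$ onto $K=\operatorname{span}(v_1,\ldots,v_j)$. The space $K$ contains
$L=\operatorname{span}(x_1,\ldots,x_{j-1})$ as a hyperplane. Let $w$ be a unit normal to
$L$ in $K$, chosen as a function of $x_1,\ldots,x_{j-1}$. Write $X=QR$ with
$Q=(q_1,\ldots,q_m)$, so that $x_j-R_{jj}q_j\in L$. Computing the volume as base times
height,
\begin{equation}\label{eq:block}
|\det H_j|=\vol_{j-1}(X)\,|w^*x_j|=\vol_j(X)\,|w^*q_j|.
\end{equation}
Condition on $R$ and $q_1,\ldots,q_{j-1}$, which determine $w$. By Fact~\ref{ft:qr}, $q_j$
is then uniform on the unit sphere of $L^\perp$. Hence $|w^*q_j|\eqd|g_1|/|g|$ for a
standard complex Gaussian vector $g\in\C^{m-j+1}$, and Fact~\ref{ft:gamma} gives
$\|\log|w^*q_j|\|_2\le C\log n$.

By \eqref{eq:erase} and \eqref{eq:block}, the right side of \eqref{eq:law} is at least
\[
\log\big(\vol_j(X)/\sigma_j\big)+\log|w^*q_j|-M_r\eta.
\]
Each of these three terms has $L^2$ norm at most $Ck\log n$, the first by
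Lemma~\ref{lem:volume}.
\end{proof}

The two bounds together give the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $|Y|=2Y^+-Y$, we have $M_r|Y|\le2M_r(Y^+)+(M_rY)^-$. So Lemmas~\ref{lem:upper} and
\ref{lem:lower}, with Minkowski's inequality, yield
\[
\big\|M_r|Y|\big\|_2\le Ck\log n\qquad\text{for all }r>0.
\]
Let $f\in C_c^\infty(\C)$ be supported in $|z|\le T$. By Green's formula,
\[
\Big|\int f\,d\mu_X-\int f\,d\nu_n\Big|
=\frac1{2\pi m}\Big|\int_\C\Delta f(z)\,Y(z)\,d^2z\Big|
\le\frac{\sup|\Delta f|}{m}\int_0^TM_r|Y|\,r\,dr.
\]
Another use of Minkowski's inequality gives
\begin{equation}\label{eq:rate}
\Big\|\int f\,d\mu_X-\int f\,d\nu_n\Big\|_2\le CT^2\sup|\Delta f|\,\frac{k\log n}{m}.
\end{equation}
As $n/m$ is bounded, the right side is square summable in $n$. Hence
$\int f\,d\mu_X-\int f\,d\nu_n\to0$ almost surely.

Next we find the limit of $\nu_n$. Let $U$ and $\Theta$ be independent and uniform on
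$(0,1)$ and $(0,2\pi)$. Then $\nu_n$ is the law of $\rho_{\lceil mU\rceil}e^{\ii\Theta}$,
and for $0<u<1$,
\begin{equation}\label{eq:limit}
\rho_{\lceil mu\rceil}^2\longrightarrow
\prod_{i=1}^k\frac{1/\alpha_i-u/\alpha_1}{1-u/\alpha_1}=\frac1{S(-u)}.
\end{equation}
So $\nu_n$ converges weakly to the law $\mu$ of $S(-U)^{-1/2}e^{\ii\Theta}$. Letting $f$
run through a countable subset of $C_c^\infty(\C)$ that is uniformly dense in $C_c(\C)$,
we see that almost surely $\mu_X\to\mu$ vaguely. The convergence is weak, because $\mu$ is
a probability measure.

It remains to check that $\mu=\mu_k$. Since $1<\alpha_i\le\alpha_1$, every factor in
\eqref{eq:limit} is positive and strictly decreasing in $u\in[0,1)$, and the first one
tends to $0$ as $u\to1$. Thus $S$ is a decreasing bijection from $(-1,0]$ onto
$[\alpha_1\cdots\alpha_k,\infty)$. For $0<t\le(\alpha_1\cdots\alpha_k)^{-1/2}$ we get
\[
\mu(\{z:|z|\le t\})=\P\big(S(-U)\ge t^{-2}\big)
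=\P\big(U\ge-S^{\langle-1\rangle}(t^{-2})\big)=1+S^{\langle-1\rangle}(t^{-2}).
\]
If all the $\alpha_i$ equal $\alpha$, then $S(x)=\big((\alpha+x)/(1+x)\big)^k$, and the
last expression equals $(\alpha-1)t^{2/k}/(1-t^{2/k})$. Differentiating in $t$ and
dividing by $2\pi$ gives the stated density.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:square}]
In the preceding proof, the assumption $\alpha_i>1$ was used only in the last paragraph,
to invert $S$. So for every $\alpha\ge1$ the almost sure LSD is the law of
$S(-U)^{-1/2}e^{\ii\Theta}$, where now $1/S(-U)=\big((1-U)/(\alpha-U)\big)^k$. Replacing
$U$ by $1-U$ gives the stated law of $|z|^2$, which is the point mass at $1$ when
$\alpha=1$.
\end{proof}

\end{document}
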